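# Two Link Outages Can Make Zero-Violation Coordination Exponentially Slow in Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

On a chain of $N$ agents with reliable links, an optimal joint action satisfying coupled hard constraints can be selected in $O(N)$ rounds. We study how far this guarantee survives outages, in which a link stops during coordination and its last message may be lost in one direction only. Agents that share a constraint are assumed to be neighbors. If outages can split the network into at most two parts, every decision rule that can be executed safely at all can be executed in $O(N)$ rounds, for fixed action sets and outage count. This fails for three parts. We construct a known one-step game on a chain, with four states and at most 114 actions per agent, in which optimal safe play takes one round with reliable links, $\Theta(N)$ rounds against one outage, and $\Theta(3^N)$ rounds against two. Under explicit laws of rare outages, every learner that is safe with high probability incurs linear regret below the exponential threshold, given sufficiently many episodes. Deciding whether any number of rounds suffices against two outages is PSPACE-hard on chains.

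## 1 Introduction

Robots changing formation and transmitters changing channels may have to agree on a joint action while their links are failing. An agent that stops hearing its neighbors must still act. Returning to a safe default does not settle the matter, because its neighbors may already have committed to the new plan.

Liu and Shi [1] prove zero-violation regret bounds for cooperative Markov games with coupled instantaneous constraints. Their junction-tree protocol executes a certified action, and on a chain with local factors it needs $O(N)$ rounds [1, Proposition I.1]. The protocol assumes reliable delivery. They observe that uncoordinated returns to the fallback can be unsafe, and leave communication failures outside their model [1, Appendix G.2]. How much of the guarantee remains when links can fail?

Some loss is expected. Constraints that force exact agreement encode the coordinated attack problem, which has no deterministic solution over lossy links [2]. We study decision rules that *can* be executed safely despite outages, and ask how long their execution must take.

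Our main result is a game with pairwise constraints, planning width one, safety margin one, and a fallback that needs no messages. Its round complexity is as follows.

| Link outages to be tolerated | Rounds for optimal safe play |
|---|---|
| none | $1$ |
| one | $\Theta(N)$ |
| two or more | $\Theta(3^N)$ |

The reward is an average of local terms. Against two outages, $R$ rounds earn at most $\log_3R/(N-1)$, although the optimum is one. Every polynomial round budget therefore loses almost all of the value. The bound allows unlimited messages and computation, and it yields a regret lower bound for randomized learners.

Two general theorems locate the cause. When outages leave at most two components, any safe protocol can be compressed to linear length, for fixed action sets and outage count. When outages can isolate every member of a constraint, the optimal round count is a reconfiguration distance, up to the network diameter. A chain with two outages lies between these regimes.

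## 2 Related Work

**Safe multi-agent learning.** Coordinated reinforcement learning selects joint actions by message passing [3], and [1] adds safety certificates to this approach. Shields can be decomposed into local shields [4] or combined with a communication budget [5]. Our question concerns messages that are sent and do not arrive.

**Agreement under failures.** Deleting final messages one at a time is the classical coordinated attack argument [2]. Skeen and Stonebraker [6] study commit protocols under partitions and distinguish two-part from many-part partitions. Biran, Moran, and Zaks [7] relate task solvability with one crash to connectivity of the legal outputs. Recent work studies local computation under crashes [8]. Our level counters follow Awerbuch's synchronizer [9] and Varghese and Lynch [10]. The random threshold in Theorem 5.5, and the inverse relation between rounds and disagreement probability for coordinated attack, are due to [10].

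**Reconfiguration.** Transforming one solution of a constraint system into another by single changes can take superpolynomially many steps, and deciding whether it is possible is PSPACE-complete [11]. Hardness persists for words with constraints between consecutive letters [12]. Distributed recoloring computes schedules of such changes [13]. With Theorem 5.2, these ideas apply to three outages on a chain. Two outages do not test neighboring interior agents in isolation against each other, so we need instances that stay hard when the constraints are enforced only approximately. We know of no earlier exponential round lower bound for a solvable task with bounded alphabets, pairwise constraints, and two failed links.

## 3 Problem Formulation

**Notation.** Write $[i,j]=\{i,\dots,j\}$. For a set $C$ of agents, $\bar C$ is its complement, $s_C$ collects its local states, and $\partial C$ is the set of links between $C$ and $\bar C$.

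### 3.1 Cooperative decisions and hard safety

We consider one decision step of the model in [1]. A state $s$ is drawn from a law $\rho$ with full support on a finite set $\mathcal S$. Agent $i$ observes $s_i$ and has at most $A$ actions. The team receives $r(s,\mathbf a)\in[0,1]$. A joint action is *safe at $s$* if $g_\ell(s_{I_\ell},\mathbf a_{I_\ell})\le0$ for every constraint $\ell$.

A *decision rule* $\pi$ assigns a safe joint action to each state. It is *local* if $\pi_i(s)$ depends only on $s_i$. Our general theorems concern arbitrary rules, so they apply at each step of a longer horizon.

**Assumption 3.1** (Adjacent scopes)**.** The communication graph $G$ is connected, with diameter $D$. Every scope $I_\ell$ is a clique of $G$.

### 3.2 Protocols and link outages

A protocol consists of deterministic message and action maps for $R$ synchronous rounds. Messages may have any length. A recipient notices a missing message, but the sender is not notified.

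An *outage pattern* gives each directed link a time $\tau_{ij}\in[0,R]$ such that

$$|\tau_{ij}-\tau_{ji}|\le1. \tag{1}$$

The round-$t$ message from $i$ to $j$ arrives exactly when $t\le\tau_{ij}$. The slack in (1) allows a link to break after delivering only one of the two messages of a round, and our lower bounds use it. A link *fails* if either direction loses a message.

A protocol is *$f$-safe* if its joint action is safe at every state under every pattern with at most $f$ failed links. It *implements* $\pi$ if it plays $\pi(s)$ whenever no link fails. Let $R_f(\pi)$ be the least length of an $f$-safe protocol implementing $\pi$, or $\infty$ if none exists. The best safe value with $R$ rounds is

$$V_f(R)=\max\{\mathbb E_\rho\, r(s,\pi(s)):R_f(\pi)\le R\}. \tag{2}$$

Thus an outage may cost reward, but it may not cause a violation.

### 3.3 Repeated play

In each of $K$ episodes, a learner installs an $R$-round protocol. Its choice may depend on the entire history and on private randomness. A state and an outage pattern are then drawn independently, from $\rho$ and a fixed law $\nu$. The learner is *$\delta$-safe* if the probability of any violation is at most $\delta$.

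In our games the safe optimum with reliable links equals one. Regret against this benchmark is

$$\mathrm{Reg}(K)=\sum\nolimits_{k=1}^K\big[1-r(s^k,\mathbf a^k)\big].$$

### 3.4 Dial games

Place $N\ge3$ agents on a chain, with link $i$ joining agents $i$ and $i+1$. Fix a graph of *positions* with distance $d$, and a set $P$ of ordered pairs of positions. Fix start and target sequences $\alpha$ and $\beta$ of length $N-1$, whose consecutive pairs lie in $P$.

The state consists of two independent fair bits. Odd agents observe the first, and even agents observe the second. Each agent $i\ge2$ chooses an input position $u_i$ and an echo bit $e_i$. Each agent $i\le N-1$ chooses an output position $v_i$. The actions of an interior agent are restricted to $(u_i,v_i)\in P$. The constraint on link $i$ is

$$d(v_i,u_{i+1})\le1\qquad\text{and}\qquad\big(u_{i+1}=\alpha_i\ \text{ or }\ e_{i+1}=s_i\big). \tag{3}$$

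An agent may therefore leave its start position only if it repeats its left neighbor's bit. The reward is

$$r(s,\mathbf a)=\frac1{N-1}\sum\nolimits_{i=1}^{N-1}\mathbf 1\{u_{i+1}=\beta_i\}.$$

Set $g_i=-1$ when (3) holds and $g_i=1$ otherwise. Taking each constraint and reward factor as its own feature gives a linear model as in [1], with margin one and induced width one. Playing $v_i=u_{i+1}=\alpha_i$ with zero echoes is a local fallback that is safe at every state.

**The zigzag game.** The positions form the path $0,1,\dots,14$, with $\alpha_i=0$ and $\beta_i=14$. The pairs in $P$ are listed below.

| Input $u$ | 0–3 | 4 | 5–6 | 7 | 8–9 | 10 | 11–14 |
|---|---|---|---|---|---|---|---|
| Output $v$ | 0 | any | 14 | any | 0 | any | 14 |

We call $4,7,10$ the *gates*. Since $|P|=57$, each agent has at most 114 actions. As an input moves once across its range, the output must cross three times.

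## 4 Safe Coordination over Unreliable Links

A *ramp* at $s$ is a sequence of safe joint actions $\mathbf a^0,\dots,\mathbf a^L$ with the following property. For each $t<L$, every joint action satisfying $a_i\in\{a_i^t,a_i^{t+1}\}$ for all $i$ is safe. Let $L(\pi)$ be the least $L$ for which some local rule $\pi^0$ admits, at every state, a ramp of length $L$ from $\pi^0(s)$ to $\pi(s)$.

A safe change by one agent is a ramp step, and a ramp step can be performed one agent at a time. Hence $L(\pi)$ is finite exactly when $\pi$ can be reached from a local rule by safe unilateral changes at each state. In that case $L(\pi)<A^N$.

**Algorithm 1** RAMP

*Input:* A local rule $\pi^0$ and, for every state, a ramp $\mathbf a^0(s),\dots,\mathbf a^L(s)$ from $\pi^0(s)$ to $\pi(s)$.

1. Each agent $i$ starts active, with level $q_i=0$.
2. In each of $D+L$ rounds, every active agent sends all local states it knows to its neighbors. If it hears from every neighbor, it increases $q_i$ by one. Otherwise it becomes inactive and remains silent.
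3. Agent $i$ plays $\pi_i^0(s_i)$ if $q_i\le D$, and $a_i^{\,q_i-D}(s)$ otherwise.

The algorithm needs only the safety of the tuples used by the ramp. It therefore also preserves safety when those tuples are established by the learned certificates of [1].

## 5 Theoretical Guarantees

**Theorem 5.1** (Compression with two components)**.** *Under Assumption 3.1, suppose deleting at most $f$ links always leaves at most two components. Then every rule $\pi$ with $R_f(\pi)<\infty$ satisfies*

$$R_f(\pi)\le(A^{2f}+2)N.$$

The hypothesis holds for one outage on every connected network. The bound concerns rounds and places no limit on computation. *Proof sketch.* Each possible cut has its own sequence of contingency plans. Only the actions at the cut determine compatibility, so each sequence can be shortened separately. The full proof is in Appendix B.

Let $f_0$ be the largest number of links incident to the agents of a single scope. On a chain, $f_0\le3$.

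**Theorem 5.2** (Characterization by ramps)**.** *Under Assumption 3.1, Algorithm 1 implements $\pi$ and is safe under arbitrary message losses. Hence $R_f(\pi)\le L(\pi)+D$ for every $f$. If $f\ge f_0$, then*

$$L(\pi)\le R_f(\pi)\le L(\pi)+D.$$

If switching a transmitter off always preserves safety, the all-off rule gives $L(\pi)\le1$. In the equality game of [1, Proposition H.1], the optimal rule has $L(\pi)=\infty$. *Proof sketch.* Neighboring levels differ by at most one. Conversely, the actions that agents take when isolated after successive rounds form a ramp. The full proof is in Appendix A.

**Theorem 5.3** (Exponential cost of two outages)**.** *The zigzag game has the following properties.*

1. *With reliable links, $V_0(1)=1$.*
2. *Against one outage, value one requires at least $N-2$ rounds, and $(114^2+2)N$ rounds suffice.*
3. *For every $f\ge2$,*

$$\min\Big\{1,\frac{\log_3R-5}{N-1}\Big\}\le V_f(R)\le\frac{\log_3R}{N-1}. \tag{4}$$

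*The upper bound holds for $R\ge1$ and the lower bound for $R\ge18N$. Value one requires at least $4\cdot3^{N-2}$ rounds, and $6\cdot3^N$ rounds suffice.*

Each additional rewarded agent asymptotically triples the coordination time. *Proof sketch.* We follow each agent's action as a function of the round after which it is isolated. These actions move in small steps and satisfy the link constraints up to distance three. The zigzag relation still triples the number of crossings under this error. The full proof is in Appendix C.

Redundant links move the threshold, and the jump still occurs when a third component becomes possible.

**Corollary 5.4** (Redundant networks)**.** *For each fixed $c\ge1$, adding relays to the zigzag game gives a $c$-edge-connected network of $(2c+1)N$ agents with bounded degree. On it, value one is attainable in $O(N)$ rounds against $2c-1$ outages, and requires at least $4\cdot3^{N-2}$ rounds against $2c$ outages.*

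### 5.1 Regret and computational cost

The upper bound in (4) uses only an explicit list of at most $5NR$ patterns, each with at most two failed links. We call them *probes* and define them in Appendix C.1.

**Theorem 5.5** (Regret under rare outages)**.** *Consider the zigzag game, and suppose that under $\nu$ some link fails with probability at most $\eta$.*

1. *Let $1\le R\le3^{N-1}$, and suppose every probe has probability at least $\kappa>0$. Every $\delta$-safe learner, even one that knows the game and $\nu$, satisfies*

$$\mathbb E\,\mathrm{Reg}(K)\ge\Big(1-\frac{\log_3R}{N-1}\Big)\Big[(1-\delta-\eta)K-\frac{4\delta}{\kappa}\Big]. \tag{5}$$

2. *If $R\ge\min\{6\cdot3^N,\;N(1+\eta K/\delta)\}$, a learner that knows the game but not $\nu$ is $\delta$-safe and has $\mathbb E\,\mathrm{Reg}(K)\le\eta K$.*

Two laws illustrate the bound. First, draw a uniform probe with probability $\eta$ and otherwise deliver everything, so that $\kappa=\eta/(5NR)$ is admissible. For $\eta,\delta\le1/4$, the bracket in (5) is at least $K/4$ whenever $R\le\eta K/(80N\delta)$. Regret is therefore at least $K/(4N)$ unless

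$$R>\min\{3^{N-2},\;\eta K/(80N\delta)\}.$$

This matches the round budget in part 2 up to a factor $O(N^2)$.

Second, let each working link break independently with probability $p$ per round. It loses one direction, the other, or both in that round with equal probabilities, and stays down for the rest of the step. If $pNR\le1/4$, we may take $\eta=1/4$ and $\kappa=p^2/12$, since every probe has probability at least $(p/3)^2(1-pNR)$. The bracket becomes $(3/4-\delta)K-48\delta/p^2$.

*Proof sketch.* A protocol that exceeds the upper bound in (4) violates a constraint under some probe. The safety budget limits how often such protocols can be installed. The full proof is in Appendix D.

**Theorem 5.6** (Hardness at width one)**.** *For every fixed $f\ge2$, deciding whether $V_f(R)=1$ for some $R$ is PSPACE-hard. This holds for one-step games on a chain with four states, unary reward factors, pairwise constraints, and action sets of bounded size.*

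With reliable links, planning in these games takes linear time. *Proof sketch.* Each link carries one letter of a word. Subdividing the changes between letters makes the encoding tolerate the distance-three error. The full proof is in Appendix E.

## 6 Conclusion

For fixed action sets and outage count, linear-round coordination extends to every safely executable rule as long as outages leave at most two components. With three components, bounded width, constant margins, and a local fallback do not prevent exponential round complexity.

Three questions are left open. How large can a finite $R_f(\pi)$ be between the regimes of Theorems 5.1 and 5.2? Which constraint families admit short ramps that can be computed efficiently? What regret is optimal when the intermediate tuples of a ramp must be certified from data?

## A Proof of Theorem 5.2 (Characterization by Ramps)

### A.1 Actions of isolated groups

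Fix an $R$-round protocol and a state $s$. For a set $C$ and $t\in[0,R]$, let $x^C(t)$ be the actions of $C$ when both directions of every link in $\partial C$ stop after round $t$ and all other links work. Then $x^C(0)$ depends only on $s_C$, and $x^C(R)$ is the failure-free action of $C$.

**Lemma A.1** (Simultaneous isolation)**.** *Let $C_1,\dots,C_k$ be disjoint, let $t\in[0,R]$, and let $t_1,\dots,t_k\in\{t,t+1\}\cap[0,R]$. There is a pattern, with failed links contained in $\bigcup_j\partial C_j$, under which each $C_j$ plays $x^{C_j}(t_j)$. The pattern does not depend on the protocol or the state.*

*Proof of Lemma A.1.* On the links of $\bigcup_j\partial C_j$, give each direction entering $C_j$ the time $t_j$, and each remaining direction the time $t$. Let all other links work. Condition (1) holds, and no link inside any $C_j$ fails.

Nothing is lost through round $t$. The messages *sent* through round $t+1$ are therefore those of the failure-free run. Thus $C_j$ receives from outside exactly the failure-free messages of rounds $1,\dots,t_j$. The same is true in the run defining $x^{C_j}(t_j)$. Induction over rounds shows that every agent of $C_j$ has the same transcript in both runs. □

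### A.2 The two bounds

*Upper bound.* Run Algorithm 1 under arbitrary losses. If $q_i\ge t\ge1$, every neighbor $j$ of $i$ sent a message in round $t$, so $q_j\ge t-1$. Neighboring levels therefore differ by at most one. By induction, an agent of level at least $t$ knows all local states within distance $t$. An agent of level at least $D$ knows $s$, so Step 3 is well defined.

The members of a scope are pairwise adjacent. They use at most two consecutive entries of the ramp, so their constraint holds. Without losses, all levels equal $D+L$ and the team plays $\pi(s)$.

*Lower bound.* Let an $f$-safe protocol of length $R$ implement $\pi$, with $f\ge f_0$. Put $a_i^t=x^{\{i\}}(t)$. Then $a_i^0$ depends only on $s_i$, and $\mathbf a^R=\pi(s)$.

Fix a scope $I_\ell$ and times $t_i\in\{t,t+1\}\cap[0,R]$ for its members. Apply Lemma A.1 to the singletons in $I_\ell$. It gives a pattern with at most $f_0$ failed links under which they play $(a_i^{t_i})_{i\in I_\ell}$. This tuple satisfies constraint $\ell$. Hence $\mathbf a^0,\dots,\mathbf a^R$ is a ramp, and $L(\pi)\le R$. □

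## B Proof of Theorem 5.1 (Compression)

Let $\mathsf P$ be an $f$-safe protocol of length $R$ implementing $\pi$. We may assume $R\ge N$. Put $t^*=R-N$ and $M=A^{2f}$.

**Short contingency sequences.** Fix a state and a partition $\{C,\bar C\}$ into nonempty sets with $|\partial C|\le f$. Call two safe joint actions *compatible* if both ways of combining the $C$-part of one with the $\bar C$-part of the other are safe. By Lemma A.1, the actions

$$\mathbf y^t=\big(x^C(t),x^{\bar C}(t)\big),\qquad 0\le t\le t^*,$$

are safe, and consecutive ones are compatible.

A scope meeting both sides is a clique, so each of its members is an endpoint of a link in $\partial C$. Compatibility of safe actions thus depends only on the actions of these at most $2f$ endpoints.

Take a shortest sequence of safe actions from $\mathbf y^0$ to $\mathbf y^{t^*}$ whose consecutive entries are compatible. Two entries before the last cannot agree on the endpoints, since the earlier one could then be followed by the successor of the later one. The sequence has at most $M+1$ entries. Repeating the last entry if necessary, write it as

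$$\mathbf z^0=\mathbf y^0,\ \mathbf z^1,\ \dots,\ \mathbf z^M=\mathbf y^{t^*}.$$

Fix one such sequence in advance for every state and partition.

**The new protocol.** Run $M+1$ counting phases and one final phase, each of $N$ rounds.

In counting phase $j$, each agent that has completed all earlier phases issues a token containing its name, $j$, and its local state. All agents relay all tokens. An agent *completes* the phase if it holds all $N$ tokens of that phase at its end. Its level is the number of phases it completes. Any two levels differ by at most one, and an agent of positive level knows $s$.

In the final phase, each agent that knows $s$ computes its failure-free transcript of $\mathsf P$ through round $t^*$. It then runs the last $N$ rounds of $\mathsf P$ over the actual links. In parallel, all agents flood their names, levels, and local states.

At the end, an agent takes $C$ to be the set of names it holds from this last flood, including its own, and $q$ to be their minimum level. If $q=M+1$, it plays the action produced by $\mathsf P$. Otherwise it plays its coordinate of $\mathbf z^q$ for the partition $\{C,\bar C\}$.

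**Safety.** Put $T=(M+1)N$. For an actual pattern $\tau$ with at most $f$ failed links, define

$$\tau'_{ij}=t^*+\max\{0,\tau_{ij}-T\}.$$

This is a valid pattern for $\mathsf P$ with at most $f$ failed links.

Suppose first that every level equals $M+1$. The team then plays the outcome of $\mathsf P$ under $\tau'$. This action is safe, and it equals $\pi(s)$ when no link fails.

Suppose next that some level is at most $M$. The links that lost a message by round $T$ must disconnect $G$, since otherwise every flood would succeed. They leave exactly two components $C$ and $\bar C$. Deleting all failed links also leaves at most two components, so each side is connected by links that never fail. By (1), the links in $\partial C$ deliver nothing in the final phase.

Each agent therefore learns exactly its own side, that side's local states, and its minimum level. The two minimum levels $q_C$ and $q_{\bar C}$ differ by at most one. The prescribed actions are computable. A side with positive minimum level knows $s$, and the $C$-part of $\mathbf z^0$ depends only on $s_C$, with the same holding for $\bar C$.

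If both minimum levels are at most $M$, compatibility gives safety. Otherwise, by symmetry, $q_C=M$ and $q_{\bar C}=M+1$. Then $C$ plays $x^C(t^*)$ and $\bar C$ plays its simulated action. Together they form the outcome of $\mathsf P$ when $\partial C$ stops after round $t^*$, the links inside $C$ work, and the links inside $\bar C$ follow $\tau'$. This pattern has at most $f$ failed links, so the outcome is safe. The protocol uses $(M+2)N$ rounds. □

## C Proofs of Theorem 5.3 and Corollary 5.4

### C.1 What two outages enforce

The *probes* are the patterns of Lemma A.1 for the following choices, with all times in $[0,R]$.

- **Type I.** The sets $[1,i]$ and $[i+1,N]$, both with time $t$, for $1\le i<N$.
- **Type II.** The sets $[1,i-1]$, $\{i\}$, and $[i+1,N]$, with respective times $t,t',t$, for $2\le i\le N$ and $t'\in\{t,t+1\}$. The last set is omitted when $i=N$.

There are at most $(N-1)(3R+2)$ probes, which is at most $5NR$ for $R\ge1$. Each has at most two failed links. At a fixed state of a dial game, let $u_i(t)$ and $v_i(t)$ be the positions in $x^{\{i\}}(t)$.

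**Lemma C.1** (Approximate consistency)**.** *Suppose a protocol for a dial game is safe at every state under every probe. Then, at every state and for all times in range,*

$$u_i(0)=\alpha_{i-1},\qquad d\big(u_i(t),u_i(t+1)\big)\le2\qquad(2\le i\le N), \tag{6}$$

$$d\big(v_i(t),u_{i+1}(t)\big)\le3\qquad(2\le i<N). \tag{7}$$

*Proof of Lemma C.1.* The action $x^{\{i\}}(0)$ is played under a Type II probe and depends only on $s_i$. Both values of $s_{i-1}$ are possible given $s_i$, and the echo is wrong for one of them. Constraint (3) forces $u_i(0)=\alpha_{i-1}$.

Let $\bar v_i(t)$ be the output of agent $i$ in $x^{[1,i]}(t)$, and let $\bar u_i(t)$ be the input of agent $i$ in $x^{[i,N]}(t)$. Type I probes give

$$d\big(\bar v_i(t),\bar u_{i+1}(t)\big)\le1.$$

Type II probes give, for $t'\in\{t,t+1\}$,

$$d\big(\bar v_{i-1}(t),u_i(t')\big)\le1,\qquad d\big(v_i(t),\bar u_{i+1}(t)\big)\le1.$$

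Both $u_i(t)$ and $u_i(t+1)$ are within one of $\bar v_{i-1}(t)$, which proves (6). Consecutive entries of $v_i(t),\ \bar u_{i+1}(t),\ \bar v_i(t),\ u_{i+1}(t)$ are within one of each other, which proves (7). □

### C.2 The exponential lower bound

**Lemma C.2** (Tripling)**.** *Suppose an $R$-round protocol for the zigzag game is safe at every state under every probe. If its failure-free reward at some state is $j/(N-1)$ with $j\ge1$, then $R\ge4\cdot3^{j-1}$.*

*Proof of Lemma C.2.* Work at that state. Call a position *low* if it is at most 3, and *high* if it is at least 11. Let $n_i$ be the largest $n$ for which $u_i$ alternates between low and high at some times $t_0<\dots<t_n$.

We show that $n_{i+1}\ge3n_i$ for $2\le i<N$. Consider a passage of $u_i$ from low to high. By (6), its first value of at least 5 lies in $\{5,6\}$. Its first value of at least 8 comes later and lies in $\{8,9\}$. At the start of the passage, at these two times, and at its end, the definition of $P$ gives

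$$v_i=0,\ 14,\ 0,\ 14.$$

By (7), $u_{i+1}$ is low, high, low, and high at these times. A passage from high to low is symmetric, because $P$ is invariant under $(u,v)\mapsto(14-u,14-v)$. Concatenating the passages proves the inequality.

Exactly $j$ agents have $u_i(R)=14$, so one of them has index $i\le N-j+1$. Since $u_i(0)=0$, we have $n_i\ge1$ and hence $n_N\ge3^{j-1}$. Each passage of $u_N$ covers distance at least eight, which takes at least four rounds by (6). □

Since $4\cdot3^{j-1}\ge3^j$, the lemma proves the upper bound in (4). The case $j=N-1$ shows that value one requires $4\cdot3^{N-2}$ rounds.

### C.3 A matching ramp

Call a joint action *aligned* if all echoes are correct and $v_i=u_{i+1}$ for every $i$. This common value is the position of link $i$. A *link move* shifts one link to an adjacent position while keeping every interior agent's pair in $P$. The two endpoints can move in turn without violating (3), so a link move costs two ramp steps.

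Suppose the last $j$ links are at 0 and the preceding link, if there is one, is at a gate. We claim that these $j$ links can be brought to 14 in $7(3^j-1)$ link moves, with all other links fixed.

For $j=1$, use 14 moves. For $j>1$, raise the first of these links from 0 to 14. Pause at gates 4, 7, and 10 to run the sequence for the last $j-1$ links forward, backward, and forward, respectively. The table defining $P$ shows that all moves are allowed. Their number is $14+21(3^{j-1}-1)=7(3^j-1)$, which proves the claim.

Starting from the fallback, correct all echoes in one ramp step. Next raise links $1,\dots,N-j-1$ to position 4, in this order, using four link moves each. Then apply the claim. The resulting rule has reward $j/(N-1)$. By Theorem 5.2, it can be implemented safely under arbitrary losses in at most

$$1+8(N-2)+14(3^j-1)+(N-1)\le9N+14\cdot3^j \tag{8}$$

rounds.

For $R\ge18N$, take $j=\min\{N-1,\lfloor\log_3(R/28)\rfloor\}$, using the fallback if $j=0$. Then (8) is at most $R$, and $j\ge\min\{N-1,\log_3R-5\}$. This proves the lower bound in (4). For $j=N-1$ and $N\ge3$, (8) is at most $6\cdot3^N$. Part 3 of Theorem 5.3 follows.

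### C.4 Reliable links and one outage

With reliable links, every agent sends its bit to the right. All agents then echo the received bit and set their positions to 14. This proves part 1.

By (8), this optimal rule has $R_1(\pi)<\infty$. Theorem 5.1 gives the upper bound in part 2.

For the lower bound, take a 1-safe protocol of value one, and let link $N-1$ deliver nothing. Agent $N$ cannot know $s_{N-1}$, so it plays $u_N=0$. In any safe action, $u_2=14$ forces $v_2=14$, then $u_3\ge13$, and inductively $u_N\ge13$. Agent 2 must therefore depart from its failure-free action. The missing message first affects agent $N-1$ in round one, and cannot affect agent 2 before round $N-2$. □

### C.5 Proof of Corollary 5.4 (Redundant Networks)

Place agent $i$ in a clique $B_i$ with $2c$ relays, each having one state and one action. Join consecutive cliques by a matching of $c$ links that includes the original link. The network is $c$-edge-connected and has degree at most $2c+2$.

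Deleting fewer than $2c$ links leaves each clique connected and removes at most one entire matching. At most two components remain. The ramp of Appendix C.3 is still available, so Theorems 5.2 and 5.1 give value one in $O(N)$ rounds.

For $2c$ outages, replace each agent $i$ by $B_i$ in the definition of the probes, and read $u_i(t)$ and $v_i(t)$ from $x^{B_i}(t)$. Each probe has at most $2c$ failed links, and $x^{B_i}(0)$ depends only on $s_i$. The proofs of Lemmas C.1 and C.2 apply unchanged. □

## D Proof of Theorem 5.5 (Regret under Rare Outages)

*Lower bound.* Put $v=\log_3R/(N-1)\le1$. Call a protocol *risky* if its failure-free reward exceeds $v$ at some state. By Lemma C.2, a risky protocol violates a constraint at some state under some probe. Each state has probability $1/4$. Conditional on the history and on installing a risky protocol, a violation therefore occurs with probability at least $\kappa/4$.

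Let $\sigma$ be the first episode with a violation, or $\infty$ if there is none. Let $E_k$ be the event that the protocol of episode $k$ is risky. Then

$$\delta\ge\sum\nolimits_{k=1}^K\mathbb P(\sigma=k)\ge\frac\kappa4\sum\nolimits_{k=1}^K\mathbb P(\sigma\ge k,\ E_k). \tag{9}$$

Let $Z_k$ indicate that $\sigma\ge k$, the protocol is not risky, and no link fails in episode $k$. We have

$$\mathbb E Z_k\ge1-\delta-\eta-\mathbb P(\sigma\ge k,\ E_k).$$

The regret of episode $k$ is at least $(1-v)Z_k$. Summing and applying (9) proves (5).

*Upper bound.* If $R\ge6\cdot3^N$, use Algorithm 1 with the ramp of Appendix C.3. It never violates a constraint, and it earns reward one whenever no link fails.

If $R\ge N(1+\eta K/\delta)$, use the random threshold of [10]. Before each episode, draw $\theta$ uniformly from $[D,R]$, where $D=N-1$. Compute levels as in Algorithm 1 for $R$ rounds. Agent $i$ plays its optimal action if $q_i\ge\theta$, in which case it knows $s$. Otherwise it plays its fallback action.

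A violation requires $\min_iq_i<\theta\le\max_iq_i$. Levels do not depend on $\theta$, differ by at most $D$, and all equal $R$ when no link fails. The probability of any violation is thus at most

$$\frac{\eta KD}{R-D+1}\le\delta.$$

Every episode without a failure earns reward one, so $\mathbb E\,\mathrm{Reg}(K)\le\eta K$. □

## E Proof of Theorem 5.6 (Hardness at Width One)

We use the following theorem of Wrochna [12]. There is a fixed finite digraph $(\Sigma,E)$ for which this problem is PSPACE-complete. Call a word *valid* if all its consecutive pairs lie in $E$. Given valid words $\alpha$ and $\beta$ of equal length, decide whether single-letter changes can transform $\alpha$ into $\beta$ through valid words.

For words of length $N-1\ge2$, define a dial game with start $\alpha$ and target $\beta$. Its position graph is the complete graph on $\Sigma$ with each edge replaced by a path of length 11. For a position $z$, let $S(z)$ be the set of letters within distance 10. This set is $\{z\}$ if $z$ is a letter, and otherwise consists of the two ends of its path. Put

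$$P=\{(u,v):S(u)\times S(v)\subseteq E\}.$$

The action sets have bounded size, and the game can be written down in polynomial time.

Suppose $\alpha$ can be transformed into $\beta$. Correct the echoes, and perform each letter change by 11 link moves along the corresponding path. The words before and after each change are valid, so all intermediate pairs lie in $P$. This is a ramp to a rule of value one. Theorem 5.2 gives $V_f(R)=1$ for some $R$.

Conversely, take a 2-safe protocol of value one and fix a state. Let $w_i(t)$ be the letter nearest to $u_{i+1}(t)$, which is at distance at most five. Lemma C.1 gives $w(0)=\alpha$, and value one gives $w(R)=\beta$.

For $2\le i\le N-1$, $t<R$, and $t',t''\in\{t,t+1\}$, inequalities (6) and (7) give

$$d\big(w_{i-1}(t'),u_i(t)\big)\le5+2,\qquad d\big(w_i(t''),v_i(t)\big)\le5+2+3.$$

Since $(u_i(t),v_i(t))\in P$, it follows that $(w_{i-1}(t'),w_i(t''))\in E$. Every mixture of $w(t)$ and $w(t+1)$ is therefore valid. Changing their letters one at a time, for $t=0,\dots,R-1$, transforms $\alpha$ into $\beta$ through valid words. □
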